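\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\im}{\mathrm{i}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Direct and Inverse Theorems for Kernel Approximation with Learned Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Total sensitivity kernels (TSKs), introduced by Darges and Weidensager, learn the $d$ weights of an ANOVA kernel by minimizing the norm of the interpolant. We determine how many function evaluations this principle needs, for periodic kernels and random points. Let $V_f(\eps)$ be the least norm, over all weights, of a function within $L_2$ distance $\eps$ of the target $f$. We prove that in high dimension the number of evaluations needed for accuracy $\eps$ has the same polynomial order as the squared slope of $V_f$. The dimension enters the upper bounds only through $\log d$. The characterization covers every square-integrable target and, for smooth kernels, every algebraic rate. If the interactions of $f$ are controlled by its total Sobol' indices, the learned kernel attains the optimal exponent, which can be far above the Monte Carlo exponent $1/2$. On weighted Korobov spaces we compute the exact exponent. With interactions of all orders it never exceeds $1/2$, whatever the smoothness and the algebraic decay of the weights. An explicit factor in the objective removes this barrier.
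\end{abstract}
\maketitle

\section{Introduction}

Suppose that a function $f$ of $d$ inputs must be recovered from $M$ evaluations, where $d$ may exceed $M$. Weighted function spaces explain when this is possible~\cite{SW,NSW}. If the importance of the inputs decays, kernel methods built from matching weights converge at rates that do not depend on $d$~\cite{KKKNS,Sun}. For a black-box function the weights are unknown, and so is the order of importance of the inputs. Both have to be inferred from the same $M$ evaluations.

Darges and Weidensager~\cite{DW} propose a rule for doing this. Among the total sensitivity kernels (TSKs)
\begin{equation}\label{eq:tsk}
\kappa_\Sigma(x,y)=\prod_{k=1}^d\big(1-\Sigma_k+\Sigma_k\kappa(x_k,y_k)\big),
\end{equation}
they select the one for which the interpolant of the data has the smallest norm. They prove that the population objective is strongly convex and that the finite-data objective converges to it for fixed $d$, without a rate. This leaves open the question that motivates the method. Do the learned weights give the dimension-free convergence that known weights would give, and for which targets?

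Several lines of work come near this question. Norm minimization over convex sets of kernels goes back to~\cite{Lan,MP}, and oracle inequalities are known for penalized versions with noisy data~\cite{KY}. General families of kernels have uniform bounds of order $M^{-1/2}$ that grow with the pseudo-dimension of the family~\cite{SB}. Coordinate reweighting has been analyzed for sparse polynomials when $M$ is a power of $d$~\cite{ZDDF}. Unknown weights or smoothness can also be handled without learning a kernel, by median lattice rules~\cite{PGK} or $\ell_1$ minimization~\cite{JUV}. Matching direct and inverse theorems exist for a fixed kernel in fixed dimension~\cite{WS} and for Tikhonov regularization with a convex penalty~\cite{Mil}. We know of no such theorem for learned weights. The family~\eqref{eq:tsk} is not convex, and it may have more parameters than there are data.

Our answer is in terms of one curve attached to the target. Let $V_f(\eps)$ be the least norm, over all TSKs, of a function within $L_2$ distance $\eps$ of $f$. Theorems~\ref{thm:direct} and~\ref{thm:inverse} show that in high dimension, at the level of exponents,
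\[
\text{evaluations needed for accuracy }\eps\quad\approx\quad\Big(\frac{V_f(\eps)-V_f(2\eps)}{\eps}\Big)^2 .
\]
The convergence rate can therefore be found by a deterministic calculation, and we carry this out in two cases. If the square roots of the total Sobol' indices are $q$-summable and control the interactions, the exponent is $1/q-1/2$, which is optimal. On a Korobov space with smoothness $\beta$ and weights $k^{-2a}$, using a kernel of smoothness $\alpha$, the exponent is exactly
\[
\min\Big\{a,\ \frac{\beta}{2\alpha},\ \frac12\Big\},
\]
whereas known weights allow $\min\{a,\beta\}$. One cause of the loss is an interaction of high order that is not accompanied by terms of low order. This quantifies a concern raised in the conclusion of~\cite{DW}.

The main new step is Proposition~\ref{prop:compress}. It shows that a bound on the slope of $V_f$ forces every near-minimizer to be compressible, with constants independent of $d$. Other ingredients have known origins. For fast rates the slope bound is a variational source condition, as in~\cite{Mil}. We pass from compressibility to error bounds by restricted isometry, as in~\cite{FR,JUV}. We also show that weak inputs fit residuals cheaply. This is a nonconvex relative of the quotient property~\cite{Woj,CLG} and of the implicit ridge of high-dimensional kernels~\cite{LR}. The results concern periodic kernels and global minimizers of the objective. We make no claim about the cost of finding these minimizers.

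\subsubsection*{Structure of this work}
Section~\ref{sec:background} fixes the setting and recalls two facts about random sampling. Section~\ref{sec:theory} studies the minimal norm without reference to data. Section~\ref{sec:learning} proves the direct and inverse theorems. Section~\ref{sec:cases} computes the exponents above and gives the modified objective.

\section{Background}\label{sec:background}

Let $\T=\mathbb R/\Z$ and $[d]=\{1,\dots,d\}$. Functions are complex-valued, $\|\cdot\|$ is the norm of $L_2(\T^d)$, and $|\cdot|_p$ is the $\ell_p$ norm of a vector. We write $h[\nu]$ for the coefficient of $e_\nu(x)=\e^{2\pi\im\langle\nu,x\rangle}$ in $h$, and $P_\Lambda$ for the projection onto the frequencies in $\Lambda\subseteq\Z^d$. The ANOVA term $h_u$ collects the frequencies with $\supp\nu=u$, and $E_vh=\sum_{u\subseteq v}h_u$. We set
\[
\|h\|_{\mathcal A}=\sum_\nu|h[\nu]|,\qquad \sigma_n(h)=\inf_{|\Lambda|\le n}\|h-P_\Lambda h\|_{\mathcal A}.
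\]
The constants $C,c>0$ may depend on the kernel and on the fixed parameters of a statement, such as exponents, class constants and failure probabilities. They never depend on $d$, $M$, $\eps$ or the individual target.

\subsection{Total sensitivity kernels on the torus}
Throughout, $\alpha>1/2$ and
\[
\kappa(x,y)=\sum_{j\ne0}\tau_j\e^{2\pi\im j(x-y)},\qquad 0<\tau_j=\tau_{-j}\le C|j|^{-2\alpha},\qquad\sum_{j\neq0}\tau_j=1.
\]
Korobov kernels have $\tau_j\asymp|j|^{-2\alpha}$. If $\kappa$ is infinitely differentiable, every $\alpha$ is admissible. For factors $\Sigma\in[0,1]^d$, the kernel~\eqref{eq:tsk} has the norm
\[
\|h\|_\Sigma^2=\sum_\nu\frac{|h[\nu]|^2}{w_\Sigma(\nu)},\qquad
w_\Sigma(\nu)=\prod_{\nu_k\ne0}\Sigma_k\tau_{\nu_k}\prod_{\nu_k=0}(1-\Sigma_k),
\]
where $0/0=0$. The weights $w_\Sigma$ form a probability distribution on $\Z^d$. Since $\tau_j\le1/2$, the $k$th factor of $w_\Sigma(\nu)$ is at most $1-\Sigma_k/2$. This and the Cauchy--Schwarz inequality give, for $\|h\|_\Sigma<\infty$,
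\begin{equation}\label{eq:basic}
\|h\|\le\e^{-|\Sigma|_1/4}\|h\|_\Sigma,\qquad
\|h-P_\Lambda h\|_{\mathcal A}\le w_\Sigma(\Lambda^c)^{1/2}\|h-P_\Lambda h\|_\Sigma .
\end{equation}
Let $\Sigma^v$ be obtained by setting the factors outside $v$ to zero. Comparing weights gives
\begin{equation}\label{eq:drop}
\|E_vh\|_{\Sigma^v}^2\le\prod_{k\notin v}(1-\Sigma_k)\,\|h\|_\Sigma^2 .
\end{equation}
We also use Stechkin's inequality. If nonnegative numbers satisfy $\sum_iw_i^q\le W^q$ with $0<q<1$, and the $n$ largest are removed, then the others are at most $Wn^{-1/q}$ each and $Wn^{1-1/q}$ in total.

The points $x^1,\dots,x^M$ are independent and uniform on $\T^d$, with $M\ge2$. Put $\|h\|_M^2=M^{-1}\sum_i|h(x^i)|^2$ and $K_\Sigma=(\kappa_\Sigma(x^i,x^j))_{i,j}$. Unless stated otherwise, the data are $y_i=f(x^i)$. The objective of~\cite{DW} is
\begin{equation}\label{eq:gM}
g_M(\Sigma)=\inf\{\|h\|_\Sigma^2:\ h(x^i)=y_i\text{ for all }i\}=\sup_{\xi\in\mathbb C^M}\big(2\operatorname{Re}\xi^*y-\xi^*K_\Sigma\xi\big),
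\end{equation}
which equals $y^*K_\Sigma^{-1}y$ on the open cube. It is lower semicontinuous on the closed cube. We write $\hat\Sigma$ for a minimizer there and $\hat f_M$ for the corresponding minimum-norm interpolant. All statements hold for every minimizer.

Independent inputs with known continuous distribution functions $F_k$ can be brought into this setting. The map $x_k\mapsto\pm F_k(x_k)/2$, with independent random signs, produces uniform points and preserves all ANOVA variances.

\subsection{Random sampling}
We use two known results, with an absolute constant $C$.
\begin{itemize}
\item[(R1)] \cite[Theorem 12.32]{FR}. Let $\Gamma\subset\Z^d$ be finite and $M\ge Cs\log^3(2M)\log(8|\Gamma|)$. With probability at least $1-1/M$, every trigonometric polynomial $\phi$ with at most $s$ frequencies, all in $\Gamma$, satisfies $\frac12\|\phi\|\le\|\phi\|_M\le2\|\phi\|$.
\item[(R2)] \cite[Theorem 5.39]{Ver}. Let an $m\times M$ matrix have independent centered entries of variance one, bounded by $\sqrt2$. If $m\ge CM$, its smallest singular value is at least $\sqrt m/2$ with probability at least $1-\e^{-M}$.
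\end{itemize}

\section{Theory of the minimal norm}\label{sec:theory}

We first define the quantity that will decide the convergence rate.

\begin{definition}
For $f\in L_2(\T^d)$ and $\eps>0$, let
\[
\N(f)=\min_{\Sigma\in[0,1]^d}\|f\|_\Sigma,\qquad
V_f(\eps)=\inf_{\|f-h\|\le\eps}\N(h),\qquad
S_f(\eps)=\frac{V_f(\eps)-V_f(2\eps)}{\eps}.
\]
For $r,A>0$, the class $\mathcal S^r(A)$ consists of all $f$, in any dimension, with $\|f\|=1$ and $S_f(\eps)^2\le A\eps^{-1/r}$ for all $\eps>0$.
\end{definition}

By Fatou's lemma, $\|h\|_\Sigma$ is jointly lower semicontinuous in $(h,\Sigma)$. Hence the minimum is attained, and $V_f(\eps)$ increases to $\N(f)\in[0,\infty]$ as $\eps\downarrow0$. The function $V_f$ is finite and vanishes for $\eps\ge\|f\|$. By~\eqref{eq:drop}, it does not change when inactive inputs are appended. The method is homogeneous, so the normalization $\|f\|=1$ only means that errors are relative.

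\subsection{Source conditions}
The slope condition takes different forms below and above the Monte Carlo rate.

\begin{lemma}\label{lem:source}
Let $\|f\|=1$ and $\theta=1-1/(2r)$. If $r<1/2$, then $f\in\mathcal S^r(A)$ is equivalent to $V_f(\eps)\le B\eps^\theta$ for all $\eps>0$. If $r>1/2$, it is equivalent to
\begin{equation}\label{eq:H}
\N(f)^2\le\N(h)^2+B\|f-h\|^\theta\qquad\text{for all }h\in L_2(\T^d).
\end{equation}
In both cases $A$ and $B$ depend only on each other and on $r$.
\end{lemma}

\begin{proof}
The slope condition reads $V_f(\eps)-V_f(2\eps)\le\sqrt A\,\eps^\theta$. For $\theta<0$, sum it over $\eps,2\eps,4\eps,\dots$. The converse is immediate.

For $\theta>0$, summing over $\eps/2,\eps/4,\dots$ gives $\N(f)\le V_f(\eps)+C\eps^\theta$. Thus $\N(f)\le\N(h)+C\|f-h\|^\theta$. Taking $h=0$ shows $\N(f)\le C$, and~\eqref{eq:H} follows. Conversely, \eqref{eq:H} and $\N(f)\ge1$ give $\N(f)-V_f(2\eps)\le B(2\eps)^\theta$.
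\end{proof}

Let $f\wedge h$ be the function whose $\nu$th coefficient has the phase of $f[\nu]$ and the modulus $\min\{|f[\nu]|,|h[\nu]|\}$. Then
\begin{equation}\label{eq:clip}
\|f\wedge h\|_\Sigma\le\min\{\|f\|_\Sigma,\|h\|_\Sigma\},\qquad
|(f-f\wedge h)[\nu]|\le\min\{|f[\nu]|,|(f-h)[\nu]|\}.
\end{equation}

\subsection{Near-optimal TSK factors}
Condition~\eqref{eq:H} does not mention the decay of factors or of coefficients. The next result shows that it implies both, for the target and for all of its competitors.

\begin{proposition}\label{prop:compress}
Let $f\in\mathcal S^r(A)$, $\frac12<\rho<\min\{r,2\alpha-\frac12\}$ and $\theta=1-1/(2r)$. Let $\Sigma^*$ attain $\N(f)$. Suppose that $0\le\eps\le1/2$ and
\[
\|f-h\|\le\eps,\qquad\|h\|_\Sigma^2\le\N(f)^2+\eps^\theta .
\]
Then, for all $n\ge1$,
\[
\sigma_{2n}(f-h)\le C\big(\eps^\theta+n^{1/2-\rho}\big),\qquad|\Sigma-\Sigma^*|_2^2\le C\eps^\theta .
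\]
\end{proposition}

\begin{proof}
We have $1/2\le\|h\|\le\|h\|_\Sigma\le C$, so $|\Sigma|_1\le C$ by~\eqref{eq:basic}.

\smallskip\noindent\textbf{Two comparisons.}
For every $\Lambda$, condition~\eqref{eq:H} applied to $P_\Lambda h$ gives
\[
\|h\|_\Sigma^2-\N(P_\Lambda h)^2\le C\big(\eps+\|f-P_\Lambda f\|\big)^\theta .
\]
Bounding $\N(P_\Lambda h)$ by $\|P_\Lambda h\|_\Sigma$ yields
\begin{equation}\label{eq:test1}
\|h-P_\Lambda h\|_\Sigma^2\le C\big(\eps+\|f-P_\Lambda f\|\big)^\theta .
\end{equation}
When $P_\Lambda=E_v$ we may use~\eqref{eq:drop} instead. Since $|\Sigma|_1\le C$, we have $1-\prod_{k\notin v}(1-\Sigma_k)\ge c\sum_{k\notin v}\Sigma_k$. Hence
\begin{equation}\label{eq:test2}
\sum_{k\notin v}\Sigma_k\le C\big(\eps+\|f-E_vf\|\big)^\theta .
\end{equation}
Both inequalities hold in particular for $(h,\Sigma,\eps)=(f,\Sigma^*,0)$.

\smallskip\noindent\textbf{The target has few important inputs.}
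Order the inputs so that $\Sigma_1^*\ge\Sigma_2^*\ge\cdots$. Let $\delta_j=\|f-E_{[j]}f\|$, with $\delta_j=0$ for $j\ge d$. For $2j<d$, inequality~\eqref{eq:test2} gives $\Sigma^*_{2j+1}\le C\delta_j^\theta/j$. A frequency not supported in $[2j]$ has $w_{\Sigma^*}(\nu)\le\Sigma^*_{2j+1}$, so~\eqref{eq:test1} gives
\[
\delta_{2j}^2\le\Sigma^*_{2j+1}\|f-E_{[2j]}f\|_{\Sigma^*}^2\le Cj^{-1}\delta_j^\theta\delta_{2j}^\theta .
\]
Because $2r(1-\theta)=1$, the numbers $t_j=j^r\delta_j$ satisfy $t_{2j}^{2-\theta}\le Ct_j^\theta$. As $t_1\le1$ and $\theta<2-\theta$, they are bounded along the powers of two. Monotonicity of $\delta_j$ then gives $\delta_j\le Cj^{-r}$ for all $j$.

\smallskip\noindent\textbf{Decay of the competing factors.}
Let $j_0=\min\{d,\lceil\eps^{-1/r}\rceil\}$, with $j_0=d$ if $\eps=0$. By~\eqref{eq:test2} and $r\theta=r-\frac12$,
\[
\sum_{k>j_0}\Sigma_k\le C\eps^\theta,\qquad\sum_{k>j}\Sigma_k\le Cj^{1/2-r}\quad(1\le j<j_0).
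\]
Put $q=1/(\rho+\frac12)<1$. For $j<j_0$, H\"older's inequality gives $\sum_{j<k\le2j}\Sigma_k^q\le Cj^{1-q(r+1/2)}$. The exponent is negative, so summing over powers of two yields $\sum_{k\le j_0}\Sigma_k^q\le C$. Also $\sum_j\tau_j^q<\infty$, since $2\alpha q>1$. Therefore
\[
\sum_{\supp\nu\subseteq[j_0]}w_\Sigma(\nu)^q\le\prod_{k\le j_0}(1+C\Sigma_k^q)\le C .
\]
Let $\Lambda'$ consist of $n$ frequencies with the largest weights in this sum. The frequencies not supported in $[j_0]$ have total weight at most $\sum_{k>j_0}\Sigma_k$. With Stechkin's inequality we obtain
\begin{equation}\label{eq:mass}
w_\Sigma(\Z^d\setminus\Lambda')\le C\big(\eps^\theta+n^{1/2-\rho}\big).
\end{equation}

\smallskip\noindent\textbf{Compressibility.}
Let $\Lambda^*$ be the set $\Lambda'$ for $(f,\Sigma^*,0)$. Outside it we have $w_{\Sigma^*}\le Cn^{-\rho-1/2}$. Put $\zeta=\|f-P_{\Lambda^*}f\|\le1$, and note that $\zeta^\theta\le\zeta^{1-1/(2\rho)}$. Then~\eqref{eq:test1} gives $\zeta^2\le Cn^{-\rho-1/2}\zeta^{1-1/(2\rho)}$. Hence $\zeta\le Cn^{-\rho}$ and $\zeta^\theta\le Cn^{1/2-\rho}$. For $\Lambda=\Lambda'\cup\Lambda^*$, we combine \eqref{eq:basic}, \eqref{eq:test1} and~\eqref{eq:mass} to get
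\[
\|h-P_\Lambda h\|_{\mathcal A}\le C\big(\eps^\theta+n^{1/2-\rho}\big),\qquad\|f-P_\Lambda f\|_{\mathcal A}\le Cn^{1/2-\rho}.
\]
Since $|\Lambda|\le2n$, the first claim follows.

\smallskip\noindent\textbf{Distance between the factors.}
As computed in the proof of~\cite[Theorem 3.4]{DW}, the Hessian of $\Sigma\mapsto1/w_\Sigma(\nu)$ is $w_\Sigma(\nu)^{-1}(\operatorname{diag}(\xi_k^2)+\xi\xi^\top)$, where $\xi_k$ is $-1/\Sigma_k$ or $1/(1-\Sigma_k)$. It dominates the identity wherever $w_\Sigma(\nu)>0$. Let $h'=f\wedge h$. Evaluating its norm at $(\Sigma+\Sigma^*)/2$ and using~\eqref{eq:clip}, we find
\[
\N(h')^2\le\N(f)^2+\tfrac12\eps^\theta-\tfrac18\|h'\|^2\,|\Sigma-\Sigma^*|_2^2 .
\]
Here $\|f-h'\|\le\eps$ and $\|h'\|\ge1/2$. Applying~\eqref{eq:H} to $h'$ proves the second claim.
\end{proof}

\section{Weight learning: direct and inverse theorems}\label{sec:learning}

We now bring in the data. Throughout, $L=\log^5(2M)\log(2d)$.

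\subsection{A sampling inequality for all factors}
The factors $\hat\Sigma$ depend on the points, so we need a bound that is uniform on the whole cube.

\begin{lemma}\label{lem:sampling}
Fix $R\ge1/2$ and let $n=\lceil cM/L\rceil$. With probability at least $1-1/M$, the following hold for all $h=h_1-h_2$ with $N=\N(h_1)+\N(h_2)<\infty$.
\begin{itemize}
\item[(a)] $\|h\|\le2\|h\|_M+CNn^{-1/2}$.
\item[(b)] If $n\ge2$ and $\N(h_i)\le M\|h_i\|$ for $i=1,2$, then $\|h\|\le2\|h\|_M+5n^{-1/2}\sigma_{2n}(h)+CNM^{-R}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) is trivial for $n=1$, so let $n\ge2$. Call $\Sigma$ moderate if $|\Sigma|_1\le4\log M+1$. Let
\[
\Gamma=\{\nu:\ |\supp\nu|\le C_1\log M,\ |\nu|_\infty\le M^{C_1}\}.
\]
For moderate $\Sigma$ we have $\sum_\nu w_\Sigma(\nu)\e^{|\supp\nu|}\le\e^{2|\Sigma|_1}\le CM^8$. Markov's inequality and a union bound give
\[
w_\Sigma(\Gamma^c)\le CM^{8-C_1}+C|\Sigma|_1M^{-C_1(2\alpha-1)}\le CM^{-2R}
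\]
if $C_1$ is large. By~\eqref{eq:basic}, the projection $P_\Gamma$ then changes a function of unit $\Sigma$-norm by at most $CM^{-R}$ at every point.

Since $\log(8|\Gamma|)\le C\log^2(2M)\log(2d)$, we can apply (R1) with $s=4n$ if $c$ is small. Let $\phi$ have frequencies in $\Gamma$. Split it into blocks $\phi_0,\phi_1,\dots$ of $2n$ coefficients, in order of decreasing modulus. Then $\|\phi_i\|\le(2n)^{-1/2}\|\phi_{i-1}\|_{\mathcal A}$, so $\sum_{i\ge2}\|\phi_i\|\le n^{-1/2}\sigma_{2n}(\phi)$. Applying (R1) to $\phi_0+\phi_1$ and to each later block gives
\begin{equation}\label{eq:blocks}
\|\phi\|\le2\|\phi\|_M+5n^{-1/2}\sigma_{2n}(\phi),\qquad
\|\phi\|_M\le2\|\phi\|+2n^{-1/2}\sigma_{2n}(\phi).
\end{equation}
If both $h_i$ have moderate optimal factors, we take $\phi=P_\Gamma h$ and obtain the inequality in (b). It implies (a), because $\sigma_{2n}(h)\le N$. By~\eqref{eq:basic}, the hypothesis of (b) places us in this case.

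Finally, let $\Sigma$ not be moderate. Choose $v$ with $4\log M\le|\Sigma^v|_1\le4\log M+1$. A function of unit $\Sigma^v$-norm has $L_2$ norm at most $1/M$. By~\eqref{eq:blocks}, its empirical norm is at most $Cn^{-1/2}$. This says that $K_{\Sigma^v}\preceq C(M/n)I$. The matrix $K_\Sigma$ is the entrywise product of $K_{\Sigma^v}$ with a positive semidefinite matrix of unit diagonal, so it obeys the same bound by the Schur product theorem. Thus $\|h_i\|+\|h_i\|_M\le Cn^{-1/2}\|h_i\|_\Sigma$. A term $h_i$ with such optimal factors can be removed from both sides of (a) at the cost $CNn^{-1/2}$.
\end{proof}

Part (a) already applies to the output of a local optimizer. For every $\Sigma$, the minimum-norm interpolant has error at most $C(\N(f)+g_M(\Sigma)^{1/2})\sqrt{L/M}$.

\subsection{Fitting residuals with weak inputs}
Raising many small factors slightly adds a multiple of the identity to the kernel matrix. The coefficient one in front of $\N(h)$ in~\eqref{eq:mem2} is what produces a slope in the inverse theorem.

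\begin{lemma}\label{lem:mem}
Fix $\omega>0$, let $M\ge C$, and fix $h$ with $\N(h)\le M\|h\|$. Each of the following holds with probability at least $1-1/M$, simultaneously for all data $y_i=h(x^i)+z_i$:
\begin{align}
g_M(\hat\Sigma)^{1/2}&\le C\N(h)+C|z|_2&&\text{if }d\ge M^\omega,\label{eq:mem1}\\
g_M(\hat\Sigma)^{1/2}&\le\N(h)+C|z|_2&&\text{if }d\ge CM\log M.\label{eq:mem2}
\end{align}
\end{lemma}

\begin{proof}
For~\eqref{eq:mem1} take $p=\lceil4/\omega\rceil$ and $m=\lceil C_1M^{2/p}\log M\rceil$. For~\eqref{eq:mem2} take $p=1$ and $m=\lceil C_1M\rceil$. In both cases $d\ge8pm\log M$. Let $\Sigma$ be optimal for $h$, with $\Sigma=0$ if $h=0$. Then $|\Sigma|_1\le4\log M$, so the $pm$ smallest factors sum to at most $1/2$. Split their index set $v$ into blocks $v_1,\dots,v_p$ of size $m$. With $\circ$ denoting the entrywise product, let
\[
G_l=\frac1m\sum_{k\in v_l}\big(\kappa(x_k^i,x_k^j)\big)_{i,j},\qquad G=G_1\circ\dots\circ G_p .
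\]
We claim that $G\succeq cI$ with probability at least $1-1/M$, if $C_1$ is large. In the first case, each off-diagonal entry of $G_l$ is an average of $m$ independent centered variables in $[-1,1]$. By Hoeffding's inequality they are all at most $(2M)^{-1/p}$ in modulus. Since $G$ has unit diagonal, $G\succeq I/2$. In the second case, $G\succeq\tau_1m^{-1}U^\top U$ with $U_{k,i}=\sqrt2\cos(2\pi x_k^i)$, and (R2) applies.

For $0<t\le1$, let $\Sigma'_k=\Sigma_k+(t/m)(1-\Sigma_k)$ on $v$ and $\Sigma_k'=\Sigma_k$ elsewhere. For $k\in v$,
\[
1-\Sigma_k'+\Sigma_k'\kappa=(1-t/m)(1-\Sigma_k+\Sigma_k\kappa)+(t/m)\kappa .
\]
Multiplying out writes $K_{\Sigma'}$ as a sum of positive semidefinite matrices. Keep the term in which the second summand is never chosen, and the terms in which it is chosen once in each block. In the latter, keep only the constant parts $1-\Sigma_k$ of the other factors in $v$. Their product is at least $1/2$. Since $(1-t/m)^{pm}\ge\e^{-2pt}$,
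\[
K_{\Sigma'}\succeq\e^{-2pt}\big(K_\Sigma+\tfrac12t^p\,G\circ K_{\Sigma^{[d]\setminus v}}\big)\succeq\e^{-2pt}(K_\Sigma+ct^pI).
\]
We also have $|\xi^*y|\le\N(h)(\xi^*K_\Sigma\xi)^{1/2}+|z|_2|\xi|_2$. Inserting both bounds in~\eqref{eq:gM} gives
\[
g_M(\Sigma')\le\e^{2pt}\big(\N(h)^2+Ct^{-p}|z|_2^2\big).
\]
The choice $t=1$ proves~\eqref{eq:mem1}, and also~\eqref{eq:mem2} when $|z|_2\ge\N(h)$. If $0<|z|_2<\N(h)$ and $p=1$, the choice $t=|z|_2/\N(h)$ gives $g_M(\Sigma')\le\N(h)^2+C\N(h)|z|_2$. The case $z=0$ is trivial.
\end{proof}

\subsection{The convergence rate}
We can now prove the two main results. The method is given none of the parameters that appear in them.

\begin{theorem}[Direct theorem]\label{thm:direct}
Let $r,A,\omega>0$ and $0<\delta<1$.
\begin{itemize}
\item[(i)] Let $\frac12<\rho<\min\{r,2\alpha-\frac12\}$, let $d$ be arbitrary and $M\ge CL$. With probability at least $1-1/M$, all continuous $f\in\mathcal S^r(A)$ on $\T^d$ satisfy
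\[
\|f-\hat f_M\|\le C(L/M)^\rho,\qquad|\hat\Sigma-\Sigma^*|_2^2\le C(L/M)^{\rho-1/2}.
\]
\item[(ii)] Let $r<\frac12$, $d\ge M^\omega$ and $M\ge C$. Each $f\in\mathcal S^r(A)$ on $\T^d$ satisfies $\|f-\hat f_M\|\le C\sqrt L\,M^{-r}$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

In (i) we have $\|f\|_{\mathcal A}\le\N(f)\le C$, so continuity only fixes the representative of $f$. For $M<CL$ the first bound is trivial, since $\|f-\hat f_M\|\le2\N(f)$. The case $r=1/2$ is covered by (ii) with any smaller $r$.

\begin{proof}
(i) Work on the event of Lemma~\ref{lem:sampling} with $R=\rho$, and let $\theta=1-1/(2r)$. We show more generally that, for $0\le\Delta\le1/2$,
\begin{equation}\label{eq:robust}
\|h\|_\Sigma^2\le\N(f)^2+\Delta,\quad\|f-h\|_M\le\Delta n^{-1/2}
\quad\Longrightarrow\quad\|f-h\|\le C\big(n^{-\rho}+\Delta n^{-1/2}\big).
\end{equation}
Part (a) of the lemma gives $\|f-h\|\le Cn^{-1/2}\le1/2$, because $M\ge CL$. So $\|h\|\ge1/2$, and part (b) applies to $f-h$. We use Proposition~\ref{prop:compress} with $\eps=\max\{\|f-h\|,\Delta^{1/\theta}\}$ and obtain
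\[
\|f-h\|\le Cn^{-1/2}\|f-h\|^\theta+C\big(n^{-\rho}+\Delta n^{-1/2}\big).
\]
If the first term on the right is the larger one, then $\|f-h\|\le Cn^{-r}$. This proves~\eqref{eq:robust}.

The target interpolates its own data, so $\|\hat f_M\|_{\hat\Sigma}\le\N(f)$. The first bound is therefore~\eqref{eq:robust} with $\Delta=0$. The second follows from Proposition~\ref{prop:compress} and $\rho\theta\ge\rho-\frac12$.

(ii) By Lemma~\ref{lem:source} there is an $h$ with $\|f-h\|\le M^{-r}$ and $\N(h)\le CM^{1/2-r}$. For large $M$ it satisfies $\N(h)\le M\|h\|$. Markov's inequality gives $\|f-h\|_M\le CM^{-r}$ with probability at least $1-\delta/2$. Then~\eqref{eq:mem1} gives $\N(\hat f_M)\le CM^{1/2-r}$, and Lemma~\ref{lem:sampling}(a) gives
\[
\|\hat f_M-h\|\le2\|f-h\|_M+CM^{1/2-r}n^{-1/2}\le C\sqrt L\,M^{-r}.\qedhere
\]
\end{proof}

\begin{theorem}[Inverse theorem]\label{thm:inverse}
Let $0<\delta<1$, $f\in L_2(\T^d)$ and $\eps>0$. Suppose that $M\ge C$ and $d\ge CM\log M$. If
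\[
M\le c\,S_f(\eps)^2,
\]
then $\|f-\hat f_M\|>\eps$ with probability at least $1-\delta$. On the same event, ridge regression with the kernel $\kappa_{\hat\Sigma}$ has error greater than $\eps$ for every regularization parameter.
\end{theorem}

\begin{proof}
Choose $h$ with $\|f-h\|\le2\eps$ and $\N(h)\le V_f(2\eps)+\eps$. If $\N(h)\le M\|h\|$, then~\eqref{eq:mem2} and Markov's inequality give
\begin{equation}\label{eq:cheap}
g_M(\hat\Sigma)^{1/2}\le\N(h)+C\sqrt M\,\eps
\end{equation}
with probability at least $1-\delta$. Otherwise we apply~\eqref{eq:mem2} with the zero function in place of $h$. This gives the bound $C\sqrt M\|f\|\le C\sqrt M(2\eps+\N(h)/M)$, which implies~\eqref{eq:cheap} for large $M$.

If $c$ is small, then~\eqref{eq:cheap} yields $g_M(\hat\Sigma)^{1/2}<V_f(2\eps)+\eps S_f(\eps)=V_f(\eps)$. Hence no function of $\hat\Sigma$-norm at most $g_M(\hat\Sigma)^{1/2}$ lies within distance $\eps$ of $f$. The interpolant and all ridge solutions satisfy this norm bound.
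\end{proof}

Together the theorems identify the targets that are learned at a given rate.

\begin{corollary}\label{cor:iff}
Fix $f$ with $\|f\|=1$, and append inactive inputs so that $d=\lceil M^\omega\rceil$ with $\omega>1$. For $0<r\le2\alpha-\frac12$, the following are equivalent.
\begin{itemize}
\item[(i)] $M^\rho\|f-\hat f_M\|\to0$ in probability, for every $0<\rho<r$.
\item[(ii)] $S_f(\eps)^2=O(\eps^{-1/\rho})$ as $\eps\to0$, for every $0<\rho<r$.
\end{itemize}
\end{corollary}

\begin{proof}
Under (ii), $f$ lies in some $\mathcal S^\rho(A_\rho)$ for every $\rho<r$, and Theorem~\ref{thm:direct} gives (i). Under (i), take $M=\lceil\eps^{-1/\rho}\rceil$. For small $\eps$ the error is at most $\eps$ with probability above $1/2$, so Theorem~\ref{thm:inverse} gives $S_f(\eps)^2\le CM$.
\end{proof}

The fast rates also survive perturbations of the data, at a cost of $C\sqrt L$ times their root mean square.

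\begin{corollary}
Fix $f$ as in Theorem~\ref{thm:direct}(i), and let $d\ge CM\log M$. With probability at least $1-2/M$, for all data $y_i=f(x^i)+z_i$,
\[
\|f-\hat f_M\|\le C(L/M)^\rho+C\sqrt{L/M}\,|z|_2 .
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:mem2}, $\|\hat f_M\|_{\hat\Sigma}\le\N(f)+C|z|_2$. If $|z|_2$ is below a small constant, apply~\eqref{eq:robust} with $\Delta=C|z|_2$. Otherwise apply Lemma~\ref{lem:sampling}(a).
\end{proof}

\subsubsection*{The range of rates}
For a Korobov kernel, the limit $2\alpha-\frac12$ in Theorem~\ref{thm:direct}(i) cannot be raised. Let $r>2\alpha-\frac12$, $\theta=1-1/(2r)$ and $\beta=2\alpha/(2-\theta)$, so that $\alpha<\beta<r$. Take $d=1$ and consider all $f$ with $\|f\|=1$, $|f[0]|,|f[1]|\ge1/2$ and $\sum_j|j|^{2\beta}|f[j]|^2\le1$. If $\|f-h\|\le1/4$ and $\N(h)\le\N(f)$, the optimal factor of $h$ is bounded away from $0$ and $1$. Using this factor for $f$ and applying H\"older's inequality gives
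\[
\N(f)^2-\N(h)^2\le C\sum_j(1+|j|)^{2\alpha}|f[j]|^{2-\theta}|(f-h)[j]|^\theta\le C\|f-h\|^\theta .
\]
These functions therefore lie in $\mathcal S^r(C)$. Any $M$ points are zeros of a nonzero polynomial with frequencies $2,\dots,M+2$, so no method has error $o(M^{-\beta})$ on all of them.

\section{Case studies}\label{sec:cases}

We now compute slopes. For $\Sigma\in[0,1)^d$ it is convenient to use $\gamma_k=\Sigma_k/(1-\Sigma_k)$ and $\gamma_u=\prod_{k\in u}\gamma_k$. Then
\[
\|h\|_\Sigma^2=Z(\gamma)\sum_u\frac{\|h_u\|_{(1)}^2}{\gamma_u},\qquad
Z(\gamma)=\prod_k(1+\gamma_k),\qquad
\|h_u\|_{(s)}^2=\sum_{\supp\nu=u}|h[\nu]|^2\prod_{k\in u}\tau_{\nu_k}^{-s}.
\]
Fix $D\ge1/\tau_1\ge2$. Our targets satisfy $\|f\|=1$ and $|f[0]|\ge1/D$. This can be arranged by adding a constant to the data and rescaling.

When $\N(f)\le C$, it suffices to check~\eqref{eq:H} for $h$ with $\N(h)\le\N(f)$ and $0<\eps=\|f-h\|\le1/(2D)$. By~\eqref{eq:clip}, we may also assume that $\psi=f-h$ satisfies $|\psi[\nu]|\le|f[\nu]|$. We call such an $h$ a \emph{competitor}. It has $|h[0]|\ge1/(2D)$, so its optimal weights $\gamma$ are finite and $Z(\gamma)\le C$.

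\subsection{Functions controlled by their total Sobol' indices}
Let $T_k(f)^2=\sum_{u\ni k}\|f_u\|^2$. This is the total Sobol' index of the $k$th input, multiplied by the variance of $f$. We abbreviate $T_k=T_k(f)$.

\begin{theorem}\label{thm:sobol}
Let $0<q<1$ and $r=1/q-1/2$. Consider the continuous $f$ with $\|f\|=1$, $|f[0]|\ge1/D$ and
\begin{equation}\label{eq:heredity}
\sum_kT_k^q\le D,\qquad\|f_u\|_{(2)}\le F_u:=\prod_{k\in u}DT_k\quad\text{for all }u\subseteq[d].
\end{equation}
For $\frac12<\rho<\min\{r,2\alpha-\frac12\}$ and every $d$, with probability at least $1-1/M$ all of them satisfy
\[
\|f-\hat f_M\|\le C(L/M)^\rho .
\]
If $d\ge2M$, every deterministic method that uses $M$ function values has error at least $(2M)^{-r}$ for one of them.
\end{theorem}

\begin{proof}
Let $\theta_0=1-1/(2r)=(2-2q)/(2-q)$. For the upper bound it suffices to prove~\eqref{eq:H} for each $0<\theta<\theta_0$. The weights $\gamma_k=T_k$ give $\N(f)^2\le\prod_k(1+T_k)(1+D^2T_k)\le C$. Let $h$ be a competitor with optimal factors $\Sigma$.

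\smallskip\noindent\textbf{Raising the weights that are too small.}
As a function of $\Sigma_k$ alone, $\|h\|_\Sigma^2=X/\Sigma_k+Y/(1-\Sigma_k)$ with $X\ge T_k(h)^2$. The minimum is $(\sqrt X+\sqrt Y)^2$, attained at $\sqrt X/(\sqrt X+\sqrt Y)$; compare~\cite[Section 3.3]{DW}. Hence $\gamma_k\ge\Sigma_k\ge T_k(h)/\N(f)$. Set
\[
\tilde\gamma_k=\max\{\gamma_k,\ T_k/(2\N(f))\},\qquad v=\{k:\tilde\gamma_k>\gamma_k\}.
\]
For $k\in v$ we have $T_k(h)<T_k/2$, and so $T_k\le2T_k(\psi)$. Since $\tau_j\le1/2$, we have $\sum_u2^{|u|}\|\psi_u\|^2\le\N(f)^2$. Splitting the next sum at $|u|=C\log(1/\eps)$ gives
\[
\sum_{k\in v}T_k^2\le4\sum_u|u|\,\|\psi_u\|^2\le C\eps^2\log(1/\eps).
\]
By H\"older's inequality, $\sum_{k\in v}T_k\le(\sum_{k\in v}T_k^2)^{\theta_0/2}D^{1-\theta_0/2}\le C\eps^\theta$. Thus $Z(\tilde\gamma)\le(1+C\eps^\theta)Z(\gamma)$, and the corresponding factors satisfy $\|h\|_{\tilde\Sigma}^2\le\N(h)^2+C\eps^\theta$.

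\smallskip\noindent\textbf{Comparison in the new norm.}
Expanding the square gives $\|f_u\|_{(1)}^2-\|h_u\|_{(1)}^2\le2\|f_u\|_{(2)}\|\psi_u\|$. This is the duality behind rate doubling for a fixed kernel~\cite{SK}. The left side is also at most $F_u^2$, and $F_u\le C^{|u|}\tilde\gamma_u$. H\"older's inequality with exponents $2/\theta_0$ and $2-q$ now yields
\[
\|f\|_{\tilde\Sigma}^2-\|h\|_{\tilde\Sigma}^2\le C\sum_uC^{|u|}F_u^{1-\theta_0}\|\psi_u\|^{\theta_0}\le C\eps^{\theta_0}\prod_k(1+CT_k^q)^{1/(2-q)}\le C\eps^{\theta_0}.
\]
The two steps prove~\eqref{eq:H}.

\smallskip\noindent\textbf{Optimality.}
Let $\eta=(2M)^{-r}$, and run the method with all values equal to $\sqrt{1-\eta^2}$. Some $\phi=\sum_{k\le2M}\xi_k\e^{2\pi\im x_k}$ with $|\xi|_2=1$ vanishes at the $M$ points it uses. The functions $\sqrt{1-\eta^2}\pm\eta\phi$ have $\sum_kT_k^q\le\eta^q(2M)^{1-q/2}=1$ and $\|f_{\{k\}}\|_{(2)}=T_k/\tau_1$, so they belong to the class. They produce the same data and are at distance $2\eta$.
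\end{proof}

With a suitable $D$, the theorem covers normalized products $\prod_k(1+c_k\phi(x_k))$, where $\phi$ has mean zero, $\|\phi\|_{(2)}<\infty$ and $\sum_k|c_k|^q$ is bounded. The Sobol' g-function has this product form, and its $\phi$ qualifies for Korobov kernels with $\alpha<3/4$.

\subsection{Weighted Korobov spaces}
From here on $\tau_j\asymp|j|^{-2\alpha}$. For $a,\beta>0$ and $\ell\in\{1,2,\dots,\infty\}$, let $\mathcal K(a,\beta,\ell)$ consist of all $f$, in any dimension, such that $\|f\|=1$, $|f[0]|\ge1/D$, $f_u=0$ for $|u|>\ell$, and, after some permutation of the inputs,
\[
\sum_\nu|f[\nu]|^2\prod_{k\in\supp\nu}k^{2a}|\nu_k|^{2\beta}\le D .
\]
If the permutation and the parameters are known, the best dimension-free exponent of randomized sampling is $\min\{a,\beta\}$~\cite{NSW,WW}. We define the \emph{TSK exponent} of a class as the supremum of the $\rho$ for which some $C$ satisfies
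\[
\mathbb P\big(\|f-\hat f_M\|\le C(\log d)^CM^{-\rho}\big)\ge\tfrac34
\]
for all $f$ in the class and all $M$ with $C\le M\le d$.

\begin{theorem}\label{thm:korobov}
Let $b=\min\{a,\beta/(2\alpha)\}$ and
\[
r(b,\ell)=\begin{cases}
\min\{b,\frac12\}&\text{if }b\le\frac12\text{ or }\ell=\infty,\\[1mm]
\dfrac{b(\ell+1)}{2b(\ell-1)+2}&\text{otherwise.}
\end{cases}
\]
The TSK exponent of $\mathcal K(a,\beta,\ell)$ is at most $r(b,\ell)$. It equals $r(b,\ell)$ whenever $r(b,\ell)\le2\alpha-\frac12$, and in particular whenever $\ell=\infty$.
\end{theorem}

\begin{proof}
Fix $0<b'<b$ and let $Q(\nu)=\prod_{k\in\supp\nu}k^{b/b'}|\nu_k|^{2\alpha}$. Then $\sum_\nu|f[\nu]|^2Q(\nu)^{2b'}\le D$. Choose $C_0$ with $C_0\tau_j\ge|j|^{-2\alpha}$, and let $\xi_k=C_0k^{-b/b'}$. These weights are summable, and $\prod_{k\in\supp\nu}\xi_k\tau_{\nu_k}\ge1/Q(\nu)$. Thus $\N(h)^2\le C\sum_\nu|h[\nu]|^2Q(\nu)$ for every $h$.

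\smallskip\noindent\textbf{Rates up to $1/2$.}
Let $b'<1/2$, and let $h$ be the part of $f$ on the frequencies with $Q^{2b'}\le D\eps^{-2}$. Then $\|f-h\|\le\eps$ and $\N(h)^2\le C\eps^{2-1/b'}$. So $f\in\mathcal S^{b'}(C)$, and Theorem~\ref{thm:direct}(ii) shows that the exponent is at least $\min\{b,\frac12\}$.

\smallskip\noindent\textbf{Rates above $1/2$.}
Let $b'>1/2$ and $\ell<\infty$. Then $\N(f)\le C$. For a competitor $h$, H\"older's inequality gives $\sum_\nu|\psi[\nu]|^2Q(\nu)\le C\eps^{2-1/b'}$. We bound the norm of $f=h+\psi$ using the weights $\gamma+t\xi$ with $0<t\le1$. For $1\le|u|\le\ell$ we have $(\gamma+t\xi)_u\ge\gamma_u+t^\ell\xi_u$, so by Cauchy--Schwarz
\[
\frac{\|f_u\|_{(1)}^2}{(\gamma+t\xi)_u}\le\frac{\|h_u\|_{(1)}^2}{\gamma_u}+\frac{\|\psi_u\|_{(1)}^2}{t^\ell\xi_u}.
\]
Also $|f[0]|^2\le|h[0]|^2+2\eps$ and $Z(\gamma+t\xi)\le\e^{Ct}Z(\gamma)$. Therefore
\[
\N(f)^2\le\e^{Ct}\big(\N(h)^2+C\eps+Ct^{-\ell}\eps^{2-1/b'}\big).
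\]
Taking $t=\eps^\theta$ with $\theta=(2-1/b')/(\ell+1)<1$ proves~\eqref{eq:H}. The corresponding rate is $1/(2-2\theta)=r(b',\ell)$. Apply Theorem~\ref{thm:direct}(i) and let $b'\uparrow b$.

\smallskip\noindent\textbf{Hard targets.}
For finite $\ell$, divide the first $m\ell$ inputs into $m$ blocks. Let $\nu^i$ equal $(j,1,\dots,1)$ on the $i$th block and vanish elsewhere. The function
\[
f=\sqrt{1-\eta^2}+\eta\phi,\qquad\phi=m^{-1/2}\sum_{i=1}^me_{\nu^i},\qquad\eta=(m\ell)^{-a\ell}j^{-\beta},
\]
belongs to the class when $\eta$ is small. If $b=a$, take $j=1$ and $m\to\infty$. Otherwise take $m=1$ and $j\to\infty$. In both cases $\eta\to0$ and $m^\ell/\tau_j\asymp\eta^{-1/b}$.

Suppose the TSK exponent exceeds $\rho>0$. For $\eps\le\eta$, let $M=\lceil\eps^{-1/\rho}\rceil$ and append inputs so that $d=\max\{m\ell,M^2\}$. Then $\log d\le C\log(1/\eps)$. If $\eta$ is small, the error is at most $\eps$ with probability at least $3/4$, and Theorem~\ref{thm:inverse} gives
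\begin{equation}\label{eq:necessary}
S_f(\eps)\le C\eps^{-1/(2\rho)}\qquad(0<\eps\le\eta).
\end{equation}
Note also that $V_f(\eta)\le\sqrt{1-\eta^2}$, by comparison with the constant term.

First let $b<1/2$. We use the function with $\ell=1$, which lies in the class for every $\ell$. Here $\sum_iw_\Sigma(\nu^i)\le\tau_j$. If $\|f-h\|\le\eta/2$, then $\eta/2\le|\langle h,\phi\rangle|\le(\tau_j/m)^{1/2}\N(h)$. Hence $V_f(\eta/2)\ge c\eta^{1-1/(2b)}$, which tends to infinity. It follows that $S_f(\eta/2)\ge c\eta^{-1/(2b)}$, and~\eqref{eq:necessary} forces $\rho\le b$.

Now let $b\ge1/2$ and $\rho>1/2$. If $t_i$ is the largest factor of $\Sigma$ in the $i$th block, then
\[
\|f\|_\Sigma^2-(1-\eta^2)\ge\sum_{i=1}^m\Big(\frac{t_i}2+\frac{\eta^2}{m\tau_jt_i^\ell}\Big)\ge\frac m2\Big(\frac{\eta^2}{m\tau_j}\Big)^{1/(\ell+1)}\ge c\,\eta^{(2-1/b)/(\ell+1)}.
\]
Summing~\eqref{eq:necessary} over $\eta/2,\eta/4,\dots$ as in Lemma~\ref{lem:source}, we conclude that
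\[
c\,\eta^{(2-1/b)/(\ell+1)}\le\N(f)-V_f(\eta)\le C\eta^{1-1/(2\rho)} .
\]
Letting $\eta\to0$ gives $\rho\le r(b,\ell)$. The class with $\ell=\infty$ contains all the others, and $r(b,\ell)\to1/2$ as $\ell\to\infty$.
\end{proof}

For sufficiently smooth targets, norm minimization thus has the optimal exponent when $a\le1/2$. For $a>1/2$, pairwise interactions already make it suboptimal. The targets that impose the barrier $1/2$ lie in a space with product weights, so the family of kernels is rich enough for them. The loss comes from the selection rule.

\subsection{Removing the barrier}
In quasi-Monte Carlo theory, weights are often chosen to minimize the product of a known norm bound and a worst-case error bound~\cite{LLS,KSS}. The same idea works with the norm of the interpolant. For $1/(2\alpha)<q<1$, let
\[
W_q(\Sigma)=\Big(\sum_\nu w_\Sigma(\nu)^q\Big)^{1/q}=\prod_{k=1}^d\Big((1-\Sigma_k)^q+\Sigma_k^q\sum_{j\ne0}\tau_j^q\Big)^{1/q}\ge1 .
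\]
The original objective corresponds to $q=1$, where this factor equals one.

\begin{proposition}
Let $\beta\ge\alpha$, $\frac12<\rho<\min\{a,\alpha\}$ and $q=1/(2\rho)$. Choose the factors by minimizing $W_q(\Sigma)g_M(\Sigma)$. For every $d$, with probability at least $1-1/M$, the resulting interpolant has error at most $C(L/M)^\rho$ for all continuous $f\in\mathcal K(a,\beta,\infty)$ on $\T^d$.
\end{proposition}

\begin{proof}
The weights $\gamma_k=C_0k^{-2a}$ give $W_q(\Sigma)\|f\|_\Sigma^2\le C$, since $2aq>1$ and $2\alpha q>1$. The interpolant $h$ satisfies the same bound with the learned factors. By Stechkin's inequality and~\eqref{eq:basic}, $\sigma_{2n}(f-h)\le\sigma_n(f)+\sigma_n(h)\le Cn^{1/2-\rho}$. Also $\N(f)+\N(h)\le C$, which settles the case of bounded $n$. For large $n$, Lemma~\ref{lem:sampling}(a) gives $\|h\|\ge1/2$, and part (b) with $R=\rho$ finishes the proof.
\end{proof}

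For example, when $a=\beta=\alpha$, the exponent rises from $1/2$ to any value below the optimal $\alpha$. The choice of $q$ uses a lower bound on $a$, but no information about which inputs matter.

\section{Conclusion and outlook}
The accuracy of norm-minimizing weights is governed by the slope of $V_f$. A part of the target is learned when representing it costs less norm than fitting its sampled values with weak inputs. This gives optimal exponents when total Sobol' indices control the interactions, and at most the Monte Carlo exponent on Korobov spaces with algebraic weights and interactions of all orders.

Three questions remain open. The inverse theorem uses $d\ge CM\log M$, and we have not determined the exact rate when $d$ is much smaller than $M$. The proofs use a basis that is orthogonal in $L_2$ and for every TSK, so they do not cover nonperiodic Gaussian or exponential kernels. Finally, \eqref{eq:robust} shows that minimizing $g_M$ to accuracy $(L/M)^{\rho-1/2}$ is enough for the fast rates, but we do not know for which targets a local optimizer reaches that accuracy.

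\end{document}
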